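# Timely Multi-Process Estimation with Erasures Beyond Maximum-Age-First: The Exact Cost of Sharing a Fast Server at Non-Resonant Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider remote estimation of $K$ independent Ornstein-Uhlenbeck processes that share an exponential server of rate $\mu$, a total sampling frequency constraint, and a feedback-equipped channel with erasure probability $\epsilon\in(0,1)$. We minimize the long-term average sum mean square error (MSE) over *all* causal signal-independent schedules and waiting rules, as $\mu\to\infty$ with the other parameters fixed. Ignoring contention for the server gives an explicit lower bound $\beta_0(\mu)$. For almost all parameters for which this bound samples at least two processes, we show that the minimum sum MSE is $\beta_0(\mu)+(\Gamma+o(1))\mu^{-3}$ outside a set of rates of density zero. The constant $\Gamma$ is positive and is a sum over pairs of processes. It is attained by a policy that steers pairs apart before they contend. The exceptional set cannot be removed: for almost every such two-process system, the normalized gap tends to zero along a sequence of resonant rates.

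## I. Introduction

We study how one sensor should divide its samples among several unequal random processes, and when it should take them. Each process has its own preferred sampling period, so the processes occasionally need the server at the same time. Erasures make these conflicts hard to predict. We determine their cost when service is fast.

Under signal-independent sampling, the MSE of an Ornstein-Uhlenbeck (OU) process is an increasing function of the *age of information* (AoI) [3]. For one source and an erasure channel, it is optimal to wait for an age threshold and to resample at once after an erasure [4]. Maximum-age-first (MAF) scheduling is optimal for sources with a common age penalty on a reliable channel [5]; see also [6] for correlated sources. For unequal sources, Whittle's relaxation [7] gives lower bounds and index policies [8], [9], and cyclic schedules are designed in [10]. These works do not determine the distance between the relaxed bound and the optimum in our setting.

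The closest work is that of Banawan, Arafa and Seddik [1], extended in [2], whose model we use. They fix the MAF schedule and allow one wait per round. Their main theorem gives a threshold rule within the stationary deterministic policies of this form.

In this paper, we remove these restrictions on the policy and solve the resulting problem to third order in $1/\mu$. For almost all parameters with at least two processes worth sampling, we prove the following as $\mu\to\infty$.

1. The optimum exceeds the relaxed bound by $(\Gamma+o(1))\mu^{-3}$ under an explicit non-resonance condition, which holds on a set of rates of density one (Theorem 1).
2. Some such condition is necessary. For $K=2$, the normalized gap has upper limit $\Gamma>0$ and lower limit $0$ (Theorem 2).
3. Every MAF policy, including that of [1], stays a positive constant above the optimum (Section V).

The results are asymptotic, keep $K$ fixed, and do not cover identical processes. The constant $\Gamma$ is given as a monotone limit with an error bound, not in closed form.

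The leading-order division of the sampling budget is classical and also appears in web crawling [11]. Our converse borrows two standard ideas: bounding relative entropy by control effort [12], and splitting off a smooth part of a distribution [13].

## II. System Model

The processes are independent and stationary, with $dX^{[k]}_t=-\theta_kX^{[k]}_tdt+\sigma_kdW^{[k]}_t$ and $\theta_k,\sigma_k>0$. Put $\alpha_k=2\theta_k$ and $h=1/\mu$.

The sensor may sample any process whenever the server is idle. Service is non-preemptive, and service times are i.i.d. exponential with mean $h$. Each served sample is erased independently with probability $\epsilon\in(0,1)$, and the sensor learns the outcome immediately. The receiver starts with samples taken at time $0$.

A *policy* chooses the process and the time of each sample from past service times, past erasures and private randomness. It does not use the process values. The minimum MSE is then [1], [3]

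$$\mathtt{mse}^{[k]}(t)=\frac{\sigma_k^2}{\alpha_k}\Big(1-e^{-\alpha_k\mathtt{AoI}^{[k]}(t)}\Big),\tag{1}$$

where $\mathtt{AoI}^{[k]}(t)$ is $t$ minus the latest delivered time stamp of process $k$. With $N(t)$ the number of samples taken by time $t$, our problem is

$$\beta^*=\inf\ \limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\sum_k\mathtt{mse}^{[k]}(s)\,ds\quad\text{s.t.}\quad\limsup_{t\to\infty}\frac{\mathbb EN(t)}t\le f_{\max}.\tag{2}$$

Throughout, $K,\theta_k,\sigma_k,\epsilon,f_{\max}$ are fixed and $h$ is small. Positive constants $C,c_0$ depend only on the fixed parameters, unless a subscript shows otherwise. We write $\|x\|$ for the distance from $x$ to the nearest integer.

## III. Cycles and Losses: Problem Re-Formulation

A *cycle* of process $k$ runs from one of its deliveries to the next. It contains a geometric number $M$ of attempts, between which other processes may be served. We assign the service times and erasures of all cycles in advance, so these data are i.i.d. across cycles.

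Let $F_m$ be the total service time of the first $m-1$ attempts of a cycle, and let $B$ be that of all $M$ attempts. Put $J=F_M$, and call $\xi=J-\mathbb EJ$ the *jitter*. The variable $B$ is exponential with mean $h/(1-\epsilon)$. The variable $J$ is zero with probability $1-\epsilon$ and otherwise has the law of $B$. Define

$$b_k=\frac{\sigma_k^2}{\alpha_k^2(1+\alpha_kh)},\qquad\rho_k=\mathbb Ee^{-\alpha_k\xi},\qquad g_k(T)=b_k\big(1-\rho_ke^{-\alpha_kT}\big).\tag{3}$$

The function $g_k(T)-Tg_k'(T)=b_k(1-\rho_k(1+\alpha_kT)e^{-\alpha_kT})$ increases strictly to $b_k$. Define a price $\nu>0$, the *active* set $\mathcal K=\{k:b_k>\nu\}$, and periods $T_k$ by

$$g_k(T_k)-T_kg_k'(T_k)=\nu\quad(k\in\mathcal K),\qquad\sum_{k\in\mathcal K}\frac1{T_k}=(1-\epsilon)f_{\max}.\tag{4}$$

Finally, put

$$\beta_0=\sum_{k=1}^K\frac{\sigma_k^2}{\alpha_k}-\sum_{k\in\mathcal K}\frac{g_k(T_k)}{T_k},\qquad c_k=\alpha_k^2b_k\rho_ke^{-\alpha_kT_k}.\tag{5}$$

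A superscript $0$ denotes the value at $h=0$, where (4) has a unique solution by monotonicity. We use two assumptions.

- **(A1)** At least two processes are active at $h=0$, and $b_k^0\neq\nu^0$ for all $k$.
- **(A2)** For distinct active $i,j$, $\ \inf_{q\ge1}q^{3/2}\|qT_i^0/T_j^0\|>0$.

Under (A1), for small $h$ the active set is constant and the solution of (4) is analytic in $h$, by the implicit function theorem.

Both assumptions hold for almost every $(\sigma_k)$ with at least two active processes. Indeed, almost every ratio satisfies (A2), by the Borel-Cantelli lemma. Also, (4) expresses the active $\sigma_k$ smoothly in terms of $\nu^0$ and the constrained periods, so it maps null sets to null sets.

Consider a cycle of an active process $k$ whose previous time stamp is $S$. Write the time of its $m$th attempt as

$$S+T_k-\mathbb EJ+F_m+u_m.\tag{6}$$

The *displacements* $u_1\le\dots\le u_M=:u$ are chosen by the policy. The new time stamp is $S+T_k+u+\xi$. With $\varphi_k(u)=(e^{-\alpha_ku}-1+\alpha_ku)/\alpha_k^2$, define the *loss* of the cycle as

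$$\lambda=c_k\Big[\frac{e^{-\alpha_k\xi}}{\rho_k}\varphi_k(u)+\sum_{m=2}^M(u_m-u_{m-1})\frac{1-e^{-\alpha_kF_m}}{\alpha_k}\Big]\ge0.\tag{7}$$

Let $\mathcal L(t)$ be the total loss of the active cycles that begin by time $t$. For a given horizon $t$, we may assume that all active cycles end, and that those in progress at $t$ end within bounded expected time. Otherwise, serve the active processes in turn without waiting after $t$, which does not affect $[0,t]$.

**Lemma 1.** *Assume (A1) and fix a small $h$. For every policy, as $t\to\infty$,*

$$\mathbb E\int_0^t\sum_k\mathtt{mse}^{[k]}\ge\beta_0t+\mathbb E\mathcal L(t)+\nu(1-\epsilon)\big(f_{\max}t-\mathbb EN(t)\big)-O(1).\tag{8}$$

*Equality holds up to $O(1)$ if inactive processes are never sampled. In particular, $\beta^*\ge\beta_0$.*

**Proof.** The quantity $(\sigma_k^2/\alpha_k)e^{-\alpha_k\mathtt{AoI}^{[k]}}$ decays at rate $\alpha_k$ and jumps at deliveries. Its integral is therefore $1/\alpha_k$ times the sum of its jumps, up to $O(1)$.

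A delivery with service time $Y$ that advances the time stamp by $x$ thus lowers the integrated MSE by $\sigma_k^2\alpha_k^{-2}e^{-\alpha_kY}(1-e^{-\alpha_kx})$. Since $Y$ is independent of $x$, the mean reduction given $x$ is $b_k(1-e^{-\alpha_kx})$. For an inactive process this is at most $\nu$. For an active one it equals $\nu+g_k'(T_k)x-\ell_k(x)$, where

$$\ell_k(x)=\frac{c_k}{\alpha_k^2}\Big(\frac{e^{-\alpha_k(x-T_k)}}{\rho_k}-1+\alpha_k(x-T_k)\Big).\tag{9}$$

The advances of each active process add up to $t+O(1)$ in mean. The mean number of deliveries is $(1-\epsilon)\mathbb EN(t)+O(1)$. Since $\nu/T_k+g_k'(T_k)=g_k(T_k)/T_k$, we obtain (8) with $\ell_k(T_k+u+\xi)$ in place of each $\lambda$.

It remains to show that these two quantities have the same conditional mean at the start of the cycle. We have

$$\frac{\ell_k(T_k+u+\xi)}{c_k}=\frac{e^{-\alpha_k\xi}}{\rho_k}\varphi_k(u)+\frac u{\alpha_k}\Big(1-\frac{e^{-\alpha_k\xi}}{\rho_k}\Big)+\frac{e^{-\alpha_k\xi}/\rho_k-1+\alpha_k\xi}{\alpha_k^2}.$$

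The last term has mean zero. Given the history at the $m$th attempt, $J-F_m$ has the law of $J$, so $e^{-\alpha_k\xi}/\rho_k$ has conditional mean $e^{-\alpha_kF_m}$. Substituting $u=u_1+\sum_{m\ge2}(u_m-u_{m-1})$ in the middle term gives (7). ∎

**Remark 1.** The loss vanishes when every process follows the single-source threshold rule of [4] without interference. Thus $\beta^*-\beta_0$ measures the cost of contention for the server.

## IV. Pairwise Steering and Minimum Sum MSE Characterization

We first define the *encounter problem* of two active processes $i<j$. It does not involve $\mu$. Service times are exponential with mean $1$, and a cycle of process $k$ has loss

$$\lambda^0=c_k^0\Big[\frac{u^2}2+\sum_{m=2}^M(u_m-u_{m-1})F_m\Big].\tag{10}$$

This is the limit of $\lambda/h^2$ when time is measured in units of $h$.

Fix $L\ge2\max_{k\in\mathcal K}T_k^0$ and put $a_k=\lceil L/T_k^0\rceil$. Process $k\in\{i,j\}$ has $a_k$ cycles, labeled by the multiples of $T_k^0$ in $(-L,0]$. By (A2), the labels are distinct except for the two *final* cycles, which have label $0$.

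- The non-final cycles are executed one at a time, in the order of their labels. Their nondecreasing displacements are chosen causally.
- An *offset* starts at $y\in\mathbb R$. Each non-final cycle of $i$ adds its $u+\xi$ to the offset, and each non-final cycle of $j$ subtracts its $u+\xi$. Call the result $y'$.
- The final cycles share one server. Process $i$ makes its attempts at times $y'+F_m+u_m$, and process $j$ at times $F_m+u_m$. These attempts are chosen causally and may not overlap.

Let $V_L^{ij}(y)$ be the infimum of the expected total loss. Define

$$\Gamma_L=\sum_{i<j}\frac1{T_i^0T_j^0}\int_{\mathbb R}V_L^{ij}(y)\,dy,\qquad\Gamma=\inf_L\Gamma_L,\tag{11}$$

$$\Omega(\mu)=\min_{i<j}\ \min_{q\ge1}\Big(\frac{q^2}\mu+\mu\Big\|q\frac{T_i}{T_j}\Big\|\Big).\tag{12}$$

Pairs range over active processes, and $q$ over integers. The quantity $\Omega$ is large when no ratio of periods is very close to a fraction with denominator of order $\sqrt\mu$ or less.

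**Theorem 1.** *Assume (A1) and (A2).*

1. *As $\mu\to\infty$, $\ \beta_0\le\beta^*\le\beta_0+(\Gamma+o(1))\mu^{-3}$.*
2. *Along every sequence $\mu\to\infty$ with $\Omega(\mu)\to\infty$,*
$$\beta^*=\beta_0+\frac{\Gamma+o(1)}{\mu^3}.\tag{13}$$
*Moreover, $\Omega(\mu)\to\infty$ on a set of rates of asymptotic density one.*
3. *The constant satisfies $(1-CL^{-1/4})\Gamma_L\le\Gamma\le\Gamma_L$ and*
$$0<\Gamma<\sum_{i<j}\frac{c_i^0+c_j^0}{(1-\epsilon)^3\,T_i^0T_j^0}.$$

The proof occupies the rest of this section. We drop the superscript $ij$ when the pair is clear.

### A. The Encounter Problem

Let $X$ be a sum of $n\ge1$ independent copies of $\xi/h$, with arbitrary signs. For all $x$ and $A>0$,

$$\mathbb P(|X-x|\le A)\le C_A\,n^{-1/2}e^{-c_0|x|/\sqrt n}.\tag{14}$$

To see this for $n\ge2$, split $X$ into two halves. One half must have modulus at least $(|x|-A)/2$, and Chernoff's bound gives the exponential factor. Given that half, the Berry-Esseen theorem for the other gives the factor $n^{-1/2}$. The case $n=1$ is immediate.

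**Lemma 2.** *(a) $V_L\le CL^{-1/2}$, and $\sqrt{V_L}$ is Lipschitz with constant $CL^{-1/2}$.*

*(b) $\int V_L$ is positive, nonincreasing in $L$, and less than $(c_i^0+c_j^0)/(1-\epsilon)^3$.*

**Proof.** (a) The *passive* policy uses zero displacements, except that the later final cycle waits for the earlier one to finish. Given $y'$, its expected loss is

$$\big(c_j^0\mathbf 1_{y'\le0}+c_i^0\mathbf 1_{y'>0}\big)\frac{e^{-(1-\epsilon)|y'|}}{(1-\epsilon)^2}.\tag{15}$$

Under this policy, $y'-y$ is a signed sum of $a_i+a_j-2$ jitters. Hence (14) gives $V_L\le CL^{-1/2}$.

A policy for $y$ can be used at $y+w$ by subtracting $w/(a_i-1)$ from all displacements in the non-final cycles of $i$. Only the squares in (10) change. By Minkowski's inequality, the square root of the expected loss grows by at most $C|w|/\sqrt L$.

(b) Increasing $L$ adds cycles at the beginning. Zero displacements in those cycles convolve $V_L$ with a probability law, which preserves its integral. This proves monotonicity.

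The integral of (15) is $(c_i^0+c_j^0)/(1-\epsilon)^3$. Starting the earlier final cycle slightly sooner has a second-order cost and a first-order gain, so the inequality is strict.

For positivity, take $y=0$. With positive probability, the signed sum of the non-final jitters lies in $[-1,1]$, and both final cycles succeed at the first attempt with service times above $2$. On this event some cycle has $|u|\ge1/(a_i+a_j)$. Thus $V_L(0)>0$, and $V_L$ is continuous. ∎

The next lemma connects the encounter problem with the actual system. Let $\bar B$ be the total service time of the $a_i+a_j$ cycles, in units of $h$.

**Lemma 3.** *Fix $L$, $R$ and $\delta>0$. There is $D$ such that the following hold for $|y|\le R$.*

*(a) Some encounter policy with all $|u_m|\le D+2\bar B$ has expected loss at most $V_L(y)+\delta$.*

*(b) Suppose that, at a stopping time of the actual system, the latest time stamps of $i$ and $j$ satisfy*

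$$S_i+a_iT_i-S_j-a_jT_j=hy,\tag{16}$$

*and neither process has made an attempt in its present cycle. Let $\Lambda$ be the total loss of their next $a_i$ and $a_j$ cycles, starting with the present ones. For small $h$, the conditional mean of $\min(\Lambda/h^2,D)$ is at least $V_L(y)-\delta$.*

**Proof.** (a) Fix a large $D_1$, and take an encounter policy with total loss $\Lambda^0$. The *current displacement* of an unfinished cycle is the displacement that an attempt made now would have.

Follow the policy until its next attempt would have displacement below $-D_1$, or would start when a pending cycle has current displacement above $D_1$. At that decision instant, *abort*. After an abort, complete each remaining cycle as early as possible subject to nonnegative displacements, serving the final cycles first come, first served.

The new policy has $|u_m|\le D_1+2\bar B$. A remaining cycle ends with $0\le u\le\tilde u^++\bar B$, where $\tilde u$ is its displacement under the original policy. So aborting adds at most $C_L(D_1+\bar B)\bar B$ to the loss.

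Given an abort, the original policy ends some cycle with $|u|>D_1$ with probability at least $1-\epsilon$. This is because displacements never decrease and the next attempt succeeds with that probability.

Let $D\ge D_1^2$. We need only consider policies with $\mathbb E\min(\Lambda^0,D)\le\sup V_L+1$. For these, the abort probability is $O(D_1^{-2})$. By Hölder's inequality, the added expected loss is $O(D_1^{-1/2})$.

The new loss is at most $C_L(D_1+\bar B)^2$, so truncating it at a large $D$ changes its mean arbitrarily little. Choosing $D_1$ and then $D$ large, the new expected loss is at most $\mathbb E\min(\Lambda^0,D)+\delta/2$. This gives (a).

(b) Apply the same construction to the actual policy, in units of $h$. Simulate all attempts outside the $a_i+a_j$ cycles as private randomness. Abort also when the service time used by these cycles exceeds $h^{-1/4}$, which has probability $o(1)$.

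Until an abort, the attempts occur within unscaled time $o(1)$ of their labels, up to a common shift. They therefore occur in the prescribed order, and we obtain an encounter policy.

Let $\Lambda^0$ now be the sum of (10) over the actual rescaled displacements. On $\{\bar B\le h^{-1/4}\}$, comparing (7) and (10) gives $\min(\Lambda/h^2,D)=\min(\Lambda^0,D)+o(1)$ uniformly. The estimate from (a) then gives (b). ∎

### B. Achievability

Fix $L$, $\delta>0$ and an integer $L'$. For each pair, choose a measurable family of encounter policies with $|u_m|\le D+2\bar B$ whose expected losses integrate to at most $\int V_L+\delta$. To obtain it, use Lemma 3(a) on a finite grid, the shift from Lemma 2(a) between grid points, and the passive policy for large $|y|$.

*The policy.* Inactive processes are never sampled. For each active process, the sensor keeps a *free clock*

$$\hat S_{k,n}=\hat S_{k,n-1}+T_k+\xi_{k,n},\qquad\hat S_{k,0}=0.$$

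These clocks are independent renewal processes, whatever the policy does.

By default, cycle $(k,n)$ is released at $\hat S_{k,n-1}+T_k-\mathbb EJ$. Released cycles are served to completion, first come, first served. An undelayed cycle has time stamp $\hat S_{k,n}$.

An *alarm* occurs when $\hat S_{i,n}+a_iT_i-\hat S_{j,n'}-a_jT_j=hy$ with $|hy|\le h^{0.8}$. If no episode is running and both time stamps equal their clocks, the sensor starts an *episode*:

1. It runs the encounter policy for $y$, scaled by $h$.
2. It returns each of the two processes to its clock in $L'$ equal steps, one per cycle.

Two rules are always enforced. No cycle is attempted more than $h^{0.9}$ before its release. The server never idles while a cycle released more than $h^{0.9}$ ago is unfinished. An episode that would break a rule, or that finds the server occupied by another cycle, is cancelled, and the default resumes.

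*A crude bound.* By the two rules, the work done in a maximal busy interval is released within $h^{0.9}$ of that interval. At most $C(1+x)$ cycles are released in any interval of length $x$. For each process, the service requirements of the cycles released after a fixed time are i.i.d. exponential with mean $O(h)$.

By Chernoff's bound, a busy interval of length $x\ge1$ or more meets a given window of fixed length with probability $O(e^{-c_0x/h})$. Shorter busy intervals near the window are bounded by a sum of boundedly many service requirements. Hence the displacements in the window are $O(h^{0.9})$ in every $L^p$, and the losses are $O(h^{1.8})$ in every $L^p$. Process $k$ is delivered at rate $1/T_k$, so the constraint in (2) holds with equality.

*The loss rate.* The clocks are nonlattice, so long-run averages may be computed with independent stationary clocks. Consider windows of length a large constant times $L+L'$.

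Except with probability smaller than any power of $h$, all cycles in a window have $B\le h^{0.95}$ and no long busy interval meets it. In such a window, two releases within $O(h^{0.9})$ of each other imply an alarm $a_i$ and $a_j$ cycles earlier. Hence cycles far from all alarms have zero loss, and the episode of an isolated alarm runs as planned.

Two alarms of the same pair cannot occur in such a window for small $h$, because $T_i^0/T_j^0$ is irrational. Alarms of two different pairs have probability $O(h^{1.6})$, since the second pair contains a clock independent of the first pair. By Hölder's inequality and the crude bound, all these exceptional windows contribute $o(h^3)$ per unit time.

Alarms of the pair $(i,j)$ with offset in $dy$ occur at rate $h\,dy/(T_iT_j)$, and are independent of the data of the later cycles. Step 1 of an isolated episode costs $(1+o(1))h^2$ times the encounter loss. By the Cauchy-Schwarz inequality, step 2 costs at most $CL/L'$ times as much. Lemma 1 now gives

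$$\limsup_{h\to0}\frac{\beta^*-\beta_0}{h^3}\le\Big(1+\frac{CL}{L'}\Big)(\Gamma_L+C\delta).$$

Letting $L'\to\infty$, $\delta\to0$ and $L\to\infty$ proves part 1 of Theorem 1.

### C. Encounters of Free Clocks

Fix $L$, $R$ and $\eta\in(0,1)$, and put $n_k=\lfloor\eta/(hT_k)\rfloor$. Given sequences $(\hat S_{k,n})_{0\le n\le n_k}$, an *encounter* is a quadruple $(i,n,j,n')$ with $i<j$, $\eta n_i\le n\le n_i$, $\eta n_j\le n'\le n_j$ and

$$\hat y:=\big(\hat S_{i,n}+a_iT_i-\hat S_{j,n'}-a_jT_j\big)/h\in[-R,R].$$

Let $\Phi=V_L^{ij}(\hat y)$ if there is exactly one encounter, and $\Phi=0$ otherwise. Let $\Gamma_{L,R}$ be $\Gamma_L$ with the integrals restricted to $[-R,R]$.

**Lemma 4.** *Let the sequences be independent free clocks whose starting points differ by at most a constant. If $h\to0$ and $\Omega\to\infty$, then*

$$\mathbb E\Phi\ge\eta\Gamma_{L,R}-C_{L,R}\,\eta^2-o(1),$$

*uniformly in the starting points.*

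**Proof.** Fix a pair and put $r=T_i/T_j$. Write $\hat y=d_{n,n'}/h+X_{i,n}-X_{j,n'}$. Here $d_{n,n'}=nT_i-n'T_j+\text{const}$, and $X_{k,n}$ is the sum of the first $n$ jitters of clock $k$ divided by $h$.

*Equidistribution.* Apply Dirichlet's approximation theorem with $Q=\lceil1/(h\sqrt\Omega)\rceil$. It gives coprime $p,q$ with $q\le Q$ and $|qr-p|\le1/Q\le h\sqrt\Omega$. By (12), $q^2h\ge\Omega-\sqrt\Omega$. So $q\sqrt h\to\infty$ and $qh\to0$.

Any $q$ consecutive multiples of $r$ lie, modulo $1$, within $1/q$ of the points of a grid of spacing $1/q$. An arc $I$ therefore contains $q|I|+O(1)$ of them. Consequently, let $n$ range over a run of length $\Delta_n$ of order $1/h$, and take any interval of length $\Delta_d$ of order $\sqrt h$. The number of pairs $(n,n')$ with $d_{n,n'}$ in that interval is $(1+o(1))\Delta_n\Delta_d/T_j$.

*First moment.* We use the nonlattice local limit theorem [14]. For a compactly supported Riemann integrable $\Psi$, it states that

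$$\mathbb E\Psi(x+X_{i,n})=G_n(x)\int\Psi+o(n^{-1/2})$$

uniformly in $x$, where $G_n$ is the centered normal density with the variance of $X_{i,n}$. Take $\Psi=V_L\mathbf 1_{[-R,R]}$, and average over $X_{j,n'}$ using the central limit theorem. This gives $\mathbb E\Psi(\hat y)=G_{n+n'}(d_{n,n'}/h)\int\Psi+o(\sqrt h)$.

Sum over the $O(h^{-1/2})$ pairs with $|d_{n,n'}|\le A\sqrt h$, use equidistribution, and let $A\to\infty$. Each $n$ contributes $(h/T_j)\int\Psi$ on average. Thus the expected sum of $V_L(\hat y)$ over all encounters is at least $\eta(1-\eta)\Gamma_{L,R}-o(1)$.

Since $V_L$ is bounded, it remains to show that the expected number of pairs of distinct encounters is at most $C_R\eta^2+o(1)$.

*Different pairs of processes.* By (14), terms with $|d_{n,n'}|>1$ are negligible, as each has probability $O(e^{-c_0/\sqrt h})$. For the other terms, $n'$ is comparable to $n$. Put

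$$p_{n,n'}=n^{-1/2}\exp\big(-c_0|d_{n,n'}|/(h\sqrt n)\big).$$

Equidistribution on dyadic ranges of $n$ gives $\sum p_{n,n'}\le C\eta$ for small $h$. So the mean number of encounters is at most $C_R\eta+o(1)$.

Encounters of disjoint pairs are independent. If two pairs share one clock, say $i$, condition on that clock. The two events are then independent. By (14), each has probability at most $C_Rp_{n,n'}e^{C|X_{i,n}|/\sqrt n}$, and the exponential factors have bounded second moments. In both cases the total is at most $C_R\eta^2+o(1)$.

*The same pair twice.* The increments of clock $k$ exceed $T_k/2$, so one encounter has indices $(n+l,n'+l')$ with $l,l'\ge1$, where $(n,n')$ are the indices of the other. The jitters between them are independent of the earlier encounter.

Terms with $|lr-l'|>1$ are again negligible. For the others, (14) bounds the conditional probability of the later encounter by $C_Rl^{-1/2}\exp(-c_0|lr-l'|/(h\sqrt l))$. We claim that, for $z\ge1$,

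$$\sum_{1\le l\le n_i}l^{-1/2}\,\#\{l':|lr-l'|\le zh\sqrt l\}\le Cz\big(\eta+\Omega^{-1/2}\big).\tag{17}$$

Consider the nested parallelograms $\{0\le l\le2^{s+1},\ |lr-l'|\le zh2^{(s+1)/2}\}$ with $2^s\le n_i$. If the lattice points in one of them are not collinear, Pick's theorem bounds their number by six times its area. The terms with $2^s\le l<2^{s+1}$ then contribute at most $Czh2^s$. These bounds add up to $Cz\eta$.

By nesting, the lattice points in all the other parallelograms lie on one line through the origin. Let $(q,p)$ be its primitive vector. A multiple $m(q,p)$ is counted only if $m\le n_i/q$ and $m\le z^2h^2q/|qr-p|^2$. So the line contributes at most

$$2\min\big(\sqrt{n_i}/q,\ zh/|qr-p|\big)\le Cz\,\Omega^{-1/2},$$

by (12). This proves (17).

Summing (17) over integers $z$ with weights $e^{-c_0(z-1)}$ shows that an encounter is followed by at most $C_R\eta+o(1)$ others of the same pair, in mean. This completes the proof. ∎

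### D. Converse

Let $h\to0$ with $\Omega\to\infty$. By Lemma 1, for each $h$ we can choose a policy and a horizon $t\ge h^{-2}$ with $\mathbb EN(t)\le2f_{\max}t$ and

$$e_h:=\frac{\mathbb E\mathcal L(t)}{th^3}\le\frac{\beta^*-\beta_0}{h^3}+o(1).$$

By part 1, $e_h$ is bounded. We show that a policy with so little loss meets encounters almost as often as free clocks do. Fix $R$, $\eta$ and a large $L$.

*Step 1: a random block.* Choose an interval of length $\eta/h+h^{-1/2}$ uniformly at random in $[0,t]$. The cycles that end in this block have expected total loss at most $h^2(\eta e_h+o(1))$.

Call a cycle *regular* if $B\le h^{3/4}$ and all $|u_m|\le h^{3/4}$. The first condition fails with probability smaller than any power of $h$. The first attempt with $|u_m|>h^{3/4}$ and $F_m\le h^{3/4}$ succeeds with probability $1-\epsilon$, and then causes a loss of at least $c_0h^{3/2}$. So the mean number of irregular cycles is $O(th^{3/2})$.

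By (9), $\ell_k\ge-Ch^2$ everywhere, and $\ell_k(x)\ge c_0x$ for $x\ge2T_k$. Since $\ell_k$ and $\lambda$ have the same mean, the advances exceeding $2T_k$ have expected sum $O(th^2)$. The total service time has mean $O(th)$. Hence the irregular cycles have expected total duration $O(th)$.

It follows that, with probability $1-O(h^{1/2})$, every active cycle meeting the block is regular. In that case we call the block regular.

*Step 2: hiding the displacements in the jitter.* Number the cycles of each active process so that cycle $0$ is in progress when the block starts. Let $S_{k,n}$ be the time stamp that ends cycle $n$. In a regular block, cycles $0,\dots,n_k+a_k$ all end within the block. Let $\bar u_{k,n}=u_{k,n}$ if the cycle is regular and ends in the block, and $\bar u_{k,n}=0$ otherwise. Then $\bar u_{k,n}^2\le C\lambda_{k,n}$.

Let $\pi$ be the triangular probability density on $[1,2]$. The law $P_0$ of $J/h$ dominates $p_0\pi$ for some $p_0\in(0,1)$. Using extra randomness, give each cycle a mark $\chi\in\{0,1\}$ with $\mathbb P(\chi=1)=p_0$, such that $J/h$ has density $\pi$ given $\chi=1$.

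Put $\hat S_{k,0}=S_{k,-1}+T_k+\xi_{k,0}$ and $w_{k,0}=\bar u_{k,0}$. For $1\le n\le n_k$, define

$$\begin{aligned}\hat\xi_{k,n}&=\xi_{k,n}+\chi_{k,n}w_{k,n-1}\mathbf 1\{|w_{k,n-1}|\le h\},\\ w_{k,n}&=(1-\chi_{k,n})w_{k,n-1}+\bar u_{k,n},\\ \hat S_{k,n}&=\hat S_{k,n-1}+T_k+\hat\xi_{k,n}.\end{aligned}\tag{18}$$

The mark $\chi_{k,n}$ is independent of $w_{k,n-1}$. Hence $\mathbb Ew_{k,n}^2\le(1-p_0^2)\mathbb Ew_{k,n-1}^2+(1+1/p_0)\mathbb E\bar u_{k,n}^2$. With $W^2=\sum_{k,n}w_{k,n}^2/h^2$, this gives

$$\mathbb EW^2\le C\eta e_h+o(1).\tag{19}$$

Let $\mathcal G$ be the event that the block is regular and $W\le1$. Then $\mathbb P(\mathcal G^c)\le C\eta e_h+o(1)$. On $\mathcal G$ we have $S_{k,n}=\hat S_{k,n}+w_{k,n}$.

*Step 3: comparison with free clocks.* Reveal the data and the mark of each cycle when it begins. The starting points $\hat S_{k,0}$ are then known when the block starts. They differ by at most a constant with probability $1-o(1)$.

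Given everything revealed earlier, $(\hat\xi_{k,n}+\mathbb EJ)/h$ has law $P_z=P_0+p_0(\pi(\cdot-z)-\pi)$, where $|z|\le\min(1,|w_{k,n-1}|/h)$. The density $\pi$ is Lipschitz, and the continuous part of $P_0$ has density bounded below on $(0,3]$. So the $\chi^2$-divergence of $P_z$ from $P_0$, and hence its relative entropy, is at most $Cz^2$.

Let $P$ be the law of the sequences $\hat S$, and let $P_{\rm free}$ be that of free clocks with the same starting points. Drawing each new increment from $P_0$ instead of $P_z$ produces free clocks, whatever the order in which the cycles begin. The chain rule and data processing therefore give $\mathrm{KL}(P\|P_{\rm free})\le C\,\mathbb EW^2$.

For $\gamma>0$, the entropy inequality [12] states that

$$\gamma\,\mathbb E_P\Phi\ge-\log\mathbb E_{\rm free}e^{-\gamma\Phi}-\mathrm{KL}(P\|P_{\rm free}).$$

Take $\gamma=L^{1/4}$, so that $\gamma\Phi\le CL^{-1/4}$ by Lemma 2. Lemma 4 and (19) yield

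$$\mathbb E_P\Phi\ge(1-CL^{-1/4})\big(\eta\Gamma_{L,R}-C_{L,R}\eta^2\big)-CL^{-1/4}\eta e_h-o(1).\tag{20}$$

*Step 4: the cost of an encounter.* Let $\tau$ be the first time at which both cycles of some encounter of $\hat S$ have ended. It is a stopping time once the block and the marks of completed cycles are added to the history. Let $E$ be the event that the hypothesis of Lemma 3(b) holds for that encounter at $\tau$, with $|y|\le R+2$.

On $\mathcal G$, the event $E$ occurs whenever there is an encounter. First, the actual offset satisfies $|y-\hat y|\le2W\le2$. Second, measure time from the predicted conflict. Then $\tau\le-L+o(1)$, while the next attempt of $k\in\{i,j\}$ occurs at $-(a_k-1)T_k^0+o(1)$. This is later, because $(a_k-1)T_k^0<L$.

Lemma 2(a) now gives

$$\Phi\le CL^{-1/2}\mathbf 1_{\mathcal G^c}+(1+L^{-1/2})\mathbf 1_EV_L(y)+CL^{-1/2}W^2.$$

In a regular block, the cycles counted in $\Lambda$ end within the block. So Lemma 3(b) gives, for every $\delta>0$,

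$$\mathbb E[\mathbf 1_EV_L(y)]\le\delta+\mathbb E\big[\mathbf 1_E\min(\Lambda/h^2,D)\big]\le\delta+\eta e_h+o(1).$$

Hence $\mathbb E_P\Phi\le(1+CL^{-1/2})\eta e_h+o(1)$.

Combine this with (20), let $h\to0$, and divide by $\eta$. Then let $\eta\to0$ and $R\to\infty$. We obtain

$$\liminf\frac{\beta^*-\beta_0}{h^3}\ge(1-CL^{-1/4})\Gamma_L.\tag{21}$$

Letting $L\to\infty$ and using part 1 proves (13).

### E. Non-Resonant Rates

Fix $A\ge1$ and a pair, and expand $T_i/T_j=r_0+r_1h+O(h^2)$. If this pair makes $\Omega\le A$, there is a reduced fraction $p/q$ with $q\le\sqrt{A/h}$ and $|T_i/T_j-p/q|\le Ah/q$.

If $r_1=0$, then (A2) gives $\|qT_i/T_j\|\ge c_0q^{-3/2}-Cqh^2$. For these $q$ and small $h$, this exceeds $Ah$. So no such fraction exists.

If $r_1\ne0$, let $h$ range over $[h_0/2,h_0]$. The relevant fractions lie within $O(Ah_0)$ of $r_0$ and are $h_0/(2A)$-separated, so there are $O(A^2)$ of them. Their denominators tend to infinity as $h_0\to0$, because $r_0$ is irrational. Each excludes a set of $h$ of measure $O(Ah_0/q)=o(h_0)$.

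Thus $\{\mu:\Omega(\mu)\le A\}$ has density zero for every $A$. Letting $A$ grow slowly with $\mu$ gives a set of density one on which $\Omega\to\infty$. This completes part 2.

On that set, (21) and part 1 give $\Gamma\ge(1-CL^{-1/4})\Gamma_L$. Part 3 now follows from Lemma 2(b). ∎

## V. Resonances and Comparison with MAF

When the periods are commensurate, the processes can be locked to interleaved calendars and almost never contend. The periods vary with $\mu$, so this can happen repeatedly as $\mu$ grows.

**Theorem 2.**

1. *Assume (A1), and let $h$ be small. If all active periods are integer multiples of some $\Delta\ge h^{2/3}$, then $\beta^*-\beta_0\le Ch^4\Delta^{-2}\log(1/h)$.*
2. *Let $K=2$ and $\theta_1\neq\theta_2$. For almost every $(\sigma_1,\sigma_2)$ for which both processes are active at $h=0$,*
$$\liminf_{\mu\to\infty}\mu^3(\beta^*-\beta_0)=0,\qquad\limsup_{\mu\to\infty}\mu^3(\beta^*-\beta_0)=\Gamma>0.$$

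**Proof.** 1) Put $\gamma=C_1h^2\Delta^{-2}\log(1/h)<1$, with $C_1$ a large constant. Let $\zeta_{k,0}=0$ and $\zeta_{k,n}=(1-\gamma)\zeta_{k,n-1}+\xi_{k,n}$. Release cycle $(k,n)$ at

$$k\Delta/K+nT_k-\mathbb EJ+(1-\gamma)\zeta_{k,n-1},$$

with the last term clipped to $\pm\Delta/(4K)$. Serve the cycles first come, first served. Distinct releases are at least $\Delta/(2K)$ apart, and the sampling constraint holds with equality.

By Bernstein's inequality, clipping has probability at most $2\exp(-c_0\min(\gamma\Delta^2/h^2,\Delta/h))\le h^{20}$. By Chernoff's bound, a cycle is delayed with probability $O(e^{-c_0\Delta/h})$. Displacements have bounded moments, as in Section IV-B, so these events contribute $O(h^{10})$ to the loss rate.

Otherwise $u=-\gamma\zeta_{k,n-1}$, and $\gamma^2\mathbb E\zeta_{k,n-1}^2\le C\gamma h^2$. The loss rate is therefore $O(\gamma h^2)$, and Lemma 1 gives the claim.

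2) The upper limit follows from Theorem 1. For the lower limit, we first show that $r_1\ne0$.

If $r_1=0$, the budget equation in (4) forces $dT_1/dh=dT_2/dh=0$ at $h=0$. Since $\rho_k=1+O(h^2)$, the first equation in (4) then gives $d\log\nu/dh=-\alpha_k$ for both $k$. This contradicts $\theta_1\neq\theta_2$.

We use the one-sided form of Khinchin's theorem [15]. If $\psi$ is nonincreasing and $\sum_q\psi(q)=\infty$, then for almost every $r$ the inequality $0\le qr-p<\psi(q)$ has infinitely many integer solutions with $q\ge1$. Apply it to $r_0$ and $-r_0$, with $\psi(q)=1/(q\log q\log\log q)$ for large $q$.

For almost all parameters, this gives infinitely many fractions $p/q$ on each side of $r_0$ with $|p/q-r_0|<\psi(q)/q$. Choose those on the side of $r_1$, and solve $T_1/T_2=p/q$ for $h$. Then $h$ is comparable to $|p/q-r_0|$, and (A2) gives $\log(1/h)\le C\log q$. Part 1 with $\Delta=T_2/q$ yields

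$$\frac{\beta^*-\beta_0}{h^3}\le Cq^2h\log(1/h)\le\frac C{\log\log q}\to0.\qquad∎$$

Finally, we compare with the policy class of [1]. Put $U_k(x)=b_k^0x(1-e^{-\alpha_k/x})$, which is increasing and strictly concave.

Under MAF, the numbers of deliveries of the $K$ processes differ by at most one. Each delivery rate is therefore at most $\bar x=(1-\epsilon)f_{\max}/K$. By the proof of Lemma 1 and Jensen's inequality, every feasible MAF policy, at every $\mu$, has sum MSE at least

$$\sum_k\frac{\sigma_k^2}{\alpha_k}-\sum_kU_k(\bar x).$$

At $h=0$, the equations (4) are the optimality conditions for maximizing $\sum_kU_k(x_k)$ over $x_k\ge0$ with $\sum_kx_k=K\bar x$. So, under (A1) and (A2), Theorem 1 gives

$$\lim_{\mu\to\infty}\beta^*=\sum_k\frac{\sigma_k^2}{\alpha_k}-\max_{x}\sum_kU_k(x_k).$$

By (A2), the unique maximizer is not uniform. Hence every MAF policy, including the threshold policy of [1, Theorem 1], stays a positive constant above the optimum for large $\mu$. The steering policy of Section IV-B, with $L$, $L'/L$ and $1/\delta$ growing slowly, is within $O(\mu^{-3})$ of the optimum at all large rates, and within $o(\mu^{-3})$ when $\Omega(\mu)\to\infty$.
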